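\documentclass[letterpaper]{IEEEtran}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\RainsSet}{{\rm PPT}'}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{An Elementary Proof of the Rains Strong Converse Bound for Quantum Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tomamichel, Wilde, and Winter showed that the fidelity of quantum communication over a finite-dimensional memoryless channel decays exponentially at rates above the regularized Rains information. Their theorem permits classical communication before and after the channel uses, though not between them. We give a short proof of this theorem from first principles. The best input for a given decoder is an eigenvector, and a single filter on the sender's side compares it with a product of purifications of its own marginals. The rest is Jensen's inequality, H\"older's inequality, pinching, and compactness. No symmetrization, de Finetti reduction, or data processing inequality is needed. The argument also recovers the original bound on the decay exponent, in a form that holds at every block length without a polynomial prefactor.
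\end{abstract}

\section{Introduction}

The \emph{quantum capacity} $Q(\cN)$ of a channel $\cN$ is the largest rate at which many uses of $\cN$ can generate entanglement with fidelity tending to one. It equals the regularized coherent information (see \cite{D05} and the references therein). Classical communication between the two parties can raise this rate, as it does for the erasure channel \cite{BDS97}. With or without such assistance, one can ask for a \emph{strong converse rate}, that is, a rate above which the fidelity of every sequence of codes tends to zero.

Tomamichel, Wilde, and Winter \cite{TWW17} found such a rate for every channel. Building on the Rains bound for states \cite{R01,AdMVW02}, they defined the \emph{Rains information} $R(\cN)$, recalled in \eqref{eq:rains} below, and proved that
\begin{equation}
Q^{\dagger}_{\rm pp}(\cN)\;\le\;\inf_{\ell\in\mathbb{N}}\frac1\ell R(\cN^{\otimes \ell})\;\le\;R(\cN).
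\label{eq:tww}
\end{equation}
Here $Q^{\dagger}_{\rm pp}$ is the infimum of the strong converse rates for codes assisted by classical pre- and post-processing. By evaluating $R(\cN)$, they settled the strong converse for generalized dephasing channels.

The difficulty in \eqref{eq:tww} is that the input of a code can be entangled across all $n$ channel uses, whereas $R(\cN)$ refers to one use. The proof in \cite{TWW17} overcomes it by symmetry. It bounds the fidelity by a R\'enyi version of $R(\cN^{\otimes n})$, using data processing for the sandwiched R\'enyi divergence. It then reduces to permutation-invariant inputs, purifies them in the symmetric subspace, and applies the de Finetti reduction of \cite{CKR09}. Quasi-convexity leads back to a single channel use, and a quantitative continuity estimate in the R\'enyi parameter finishes the argument. The textbook treatment takes the same route \cite[Proposition~14.21]{KLW}.

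\subsection{Overview of Results and Outline}

We give a proof of \eqref{eq:tww}, with exponential decay of the fidelity, that uses none of these tools. As in \cite{TWW17}, all systems are finite-dimensional and there is no classical communication between channel uses.

The idea is as follows. Once the decoder is fixed, the fidelity of an input is the expectation of an operator $W\ge0$. The best input $\ket\psi$ is an eigenvector of $W$, with eigenvalue $\lambda$ say, and so
\begin{equation}
W\ge\lambda\ket\psi\!\bra\psi .
\label{eq:eigen}
\end{equation}
To bound $\lambda$ we may therefore test $W$ on \emph{any} vector that has a good overlap with $\ket\psi$. We purify each single-use marginal of $\ket\psi$ separately, take the product of the purifications, and apply an operator $K$ to the sender's reference systems. Two applications of Jensen's inequality provide a $K$ for which the overlap is large and which is normalized on a product operator of our choice (Lemma~\ref{lem:filter} in Section~\ref{sec:filter}).

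After this step all states are products, and H\"older's inequality bounds $\lambda$ by single-letter quantities (Proposition~\ref{prop:main} in Section~\ref{sec:single}). A compactness argument gives the theorem (Theorem~\ref{thm:main} in Section~\ref{sec:main}). Changing one line also gives the exponent of \cite{TWW17} (Corollary~\ref{cor:exponent}). The elementary facts that we need are collected, with their proofs, in Section~\ref{sec:prelim}.

\subsection{Related Work}

The theorem is due to \cite{TWW17}, and our contribution is the proof. The step that we believe to be new is the use of Lemma~\ref{lem:filter}, together with \eqref{eq:eigen}, to pass from $n$ channel uses to one.

The other ingredients have clear precedents. The description of a decoder by a test with small partial transpose is due to Rains \cite{R01}. Pinching, followed by a limit over many copies, is a standard method in quantum hypothesis testing \cite{HP91,H02,MO15}, and Cheng and Gao \cite{CG24} derive the strong converse bound in that setting from H\"older's inequality. Beigi and Tomamichel \cite{BT26} also pass to a top eigenvector, in the proof of their blowing-up lemma. Running independent copies of a protocol and grouping the transmissions with the same index is a device used by Pirandola \cite{P26} and by Singh and Wilde \cite{SW26}. They apply it to adaptive protocols with vanishing error, for which \cite{SW26} obtains a capacity formula in terms of distillable entanglement.

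For unassisted codes, an exponential strong converse at $Q(\cN)$ itself is now known. It was proved for degradable and antidegradable channels by Kondra \emph{et al.}\ \cite{KBKBW26}, and for all finite-dimensional channels by Cheng and Tomamichel \cite{CT26} and by Beigi and Tomamichel \cite{BT26}. Those theorems do not cover the assisted codes in \eqref{eq:tww}, and we do not use them.

\section{Preliminaries}
\label{sec:prelim}

\subsection{States, Channels and Divergences}

Hilbert spaces are finite-dimensional, $\log$ is to base two, and identity operators and identity maps are usually omitted. For a unit vector $\ket\phi$ we write $\phi=\ket\phi\!\bra\phi$. The adjoint of a channel $\cN$ is $\cN^\dagger$. For a bipartite operator $X$, we denote by $X^\Gamma$ its partial transpose on all of the receiver's systems.

The \emph{Rains set} is the convex set
\begin{equation}
\RainsSet(R\!:\!B):=\{\tau_{RB}\ge0:\ \|\tau^\Gamma\|_1\le1\},
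\end{equation}
which is closed under tensor products. The \emph{Rains information} of a channel $\cN$ from $A$ to $B$ is
\begin{equation}
R(\cN):=\sup_{\rho_{RA}}\ \inf_{\tau\in\RainsSet(R:B)}D(\cN(\rho_{RA})\|\tau).
\label{eq:rains}
\end{equation}
Here $D(\omega\|\tau):=\tr[\omega(\log\omega-\log\tau)]$ if the support of $\omega$ lies in that of $\tau$, and $D(\omega\|\tau):=\infty$ otherwise. The infimum can be restricted to $\tau>0$. Indeed, if $\pi$ is the maximally mixed state, then $\tau_\delta=(1-\delta)\tau+\delta\pi$ lies in $\RainsSet$ and commutes with $\tau$, and $D(\omega\|\tau_\delta)\to D(\omega\|\tau)$ as $\delta\to0$ whenever the latter is finite.

For a state $\omega$, an operator $\tau>0$, and $\alpha>1$, put
\begin{align}
Q_\alpha(\omega\|\tau)&:=\tr[\omega^\alpha\tau^{1-\alpha}],\\
D_\alpha(\omega\|\tau)&:=\tfrac1{\alpha-1}\log Q_\alpha(\omega\|\tau).
\end{align}
This is the Petz R\'enyi divergence. Clearly $Q_\alpha$ is multiplicative under tensor products. We need two more facts about it.

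First, if $\tau=\sum_xq_x\ket x\!\bra x$ in an orthonormal basis, then
\begin{equation}
\sum_x\bra x\omega\ket x^{\alpha}\,q_x^{1-\alpha}\le Q_\alpha(\omega\|\tau),
\label{eq:diag}
\end{equation}
because $\bra x\omega\ket x^\alpha\le\bra x\omega^\alpha\ket x$ by Jensen's inequality.

Second, $D_\alpha$ decreases to $D$ as $\alpha\downarrow1$. To see this, diagonalize $\omega=\sum_yp_y\ket{u_y}\!\bra{u_y}$ and, following \cite{NS09}, let $Z$ be the random variable equal to $p_y/q_x$ with probability $p_y|\langle x|u_y\rangle|^2$. Then $2^{D_\alpha}$ is the power mean of $Z$ of order $\alpha-1$, and $2^{D}$ is its geometric mean.

Finally, if $P_1,\dots,P_m$ are orthogonal projectors summing to $I$, we have the \emph{pinching inequality} \cite{H02}
\begin{equation}
\omega\le m\sum\nolimits_jP_j\omega P_j .
\label{eq:pinch}
\end{equation}
It is the Cauchy--Schwarz bound $\|\sum_jv_j\|^2\le m\sum_j\|v_j\|^2$ for the vectors $v_j=\omega^{1/2}P_jv$.

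\subsection{Codes, Rates and Tests}

We use the codes of \cite{TWW17}, which are assisted by classical pre- and post-processing (CPPP). In a \emph{CPPP assisted code} $\cC$ of size $|\cC|=M$ for a channel $\cN$, Alice and Bob start from a state that is separable across $RA\!:\!\tilde B$. Alice sends $A$ through $\cN$. They then apply a decoder, by local operations and classical communication (LOCC), from $R\!:\!B\tilde B$ to a pair $\hat A\!:\!\hat B$ of $M$-dimensional systems. The \emph{fidelity} $F(\cC,\cN)$ is the overlap of the final state with a maximally entangled state $\Phi$ of Schmidt rank $M$.

A number $r$ is a \emph{strong converse rate} if $F(\cC_n,\cN^{\otimes n})\to0$ for every sequence of such codes with $\liminf_n\frac1n\log|\cC_n|>r$. The infimum of these rates is $Q^\dagger_{\rm pp}(\cN)$.

Call an operator $\Lambda$ on $RB$ an \emph{$M$-test} if
\begin{equation}
0\le\Lambda\le I\qquad\text{and}\qquad\|\Lambda^\Gamma\|_\infty\le1/M .
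\end{equation}
The following standard observation \cite{R01} reduces codes to tests.

\begin{lemma}
\label{lem:test}
For every CPPP assisted code $\cC$ of size $M$ for $\cN$, there is an $M$-test $\Lambda$ such that $F(\cC,\cN)$ is at most the largest eigenvalue of $\cN^\dagger(\Lambda)$.
\end{lemma}

\begin{IEEEproof}
The fidelity is linear in the initial state. We may therefore replace that state by a product $\sigma_{RA}\otimes\sigma_{\tilde B}$ without lowering the fidelity, and let Bob prepare $\sigma_{\tilde B}$ as part of the decoder $\cD$. The fidelity is then $\tr[\sigma_{RA}\,\cN^\dagger(\Lambda)]$, where $\Lambda:=\cD^\dagger(\Phi)$ satisfies $0\le\Lambda\le I$.

Since $\cD$ is LOCC, it has product Kraus operators $X_j\otimes Z_j$. The operators $X_j\otimes\bar Z_j$ define another channel, whose adjoint maps $\Phi^\Gamma$ to $\Lambda^\Gamma$. That adjoint is positive and unital, and $-I/M\le\Phi^\Gamma\le I/M$. Hence the same bounds hold for $\Lambda^\Gamma$.
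\end{IEEEproof}

\section{Filtering a Product of Purifications}
\label{sec:filter}

From here on, a symbol without its index denotes the tensor product over $i=1,\dots,n$. For example, $\ket\phi=\bigotimes_i\ket{\phi_i}$ and $S=\bigotimes_iS_i$. The next lemma takes the place of the de Finetti reduction.

\begin{lemma}
\label{lem:filter}
Let $\ket\psi$ be a unit vector on $RA_1\cdots A_n$, and let $\ket{\phi_i}_{R_iA_i}$ purify its marginal $\rho_i$ on $A_i$. For any operators $S_i>0$ on $R_i$, there is a linear operator $K$ from $R_1\cdots R_n$ to $R$ such that
\begin{equation}
\tr[KSK^\dagger]=1\qquad\text{and}\qquad|\bra\psi K\ket\phi|^2\ge\frac1{\tr S}.
\label{eq:filter}
\end{equation}
\end{lemma}

\begin{IEEEproof}
We may assume that both marginals of each $\phi_i$ are invertible. Otherwise, restrict $A_i$ and $R_i$ to their supports and extend $K$ by zero at the end. This leaves $\ket\psi$ unchanged and can only lower $\tr S$.

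Put $Y_i:=\rho_i^{-1/2}S_i^{T}\rho_i^{-1/2}>0$ on $A_i$, identifying $R_i$ with $A_i$ and transposing in the Schmidt bases of $\ket{\phi_i}$. Then
\begin{equation}
S_i=\tr_{A_i}[Y_i\phi_i],\qquad\tr S_i=\tr[\rho_iY_i].
\end{equation}
As $\ket\phi$ has full Schmidt rank, every vector on $RA_1\cdots A_n$ has the form $K\ket\phi$. Choose $K$ so that
\begin{equation}
K\ket\phi=Y^{-1/2}\ket\psi .
\end{equation}
Then $\tr[KSK^\dagger]=\bra\phi K^\dagger YK\ket\phi=\langle\psi|\psi\rangle=1$. Moreover, $\ln Y=\sum_i\ln Y_i$ is a sum of single-system terms, so its expectation depends only on the marginals. Jensen's inequality, first for $\exp$ and then for $\ln$, gives
\begin{align}
\bra\psi K\ket\phi&=\bra\psi e^{-\frac12\ln Y}\ket\psi
\ge\exp\Big(-\tfrac12\sum_i\tr[\rho_i\ln Y_i]\Big)\nonumber\\
&\ge\prod_i\big(\tr[\rho_iY_i]\big)^{-1/2}=(\tr S)^{-1/2},
\end{align}
as claimed.
\end{IEEEproof}

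\section{A Single-Letter Bound on the Fidelity}
\label{sec:single}

We now bound the eigenvalue in Lemma~\ref{lem:test} by quantities that each involve one channel use.

\begin{proposition}
\label{prop:main}
Let $\cN_i$ be channels from $A_i$ to $B_i$, and let $\Lambda$ be an $M$-test on $RB_1\cdots B_n$. Let $\ket\psi$ be a unit eigenvector of $W:=(\bigotimes_i\cN_i)^\dagger(\Lambda)$ with eigenvalue $\lambda$. Let $\ket{\phi_i}_{R_iA_i}$ purify the marginal of $\psi$ on $A_i$, and put $\omega_i:=\cN_i(\phi_i)$. Then for all $\alpha>1$ and all positive definite $\tau_i\in\RainsSet(R_i\!:\!B_i)$,
\begin{equation}
\lambda^\alpha\le M^{1-\alpha}\prod_{i=1}^nQ_\alpha(\omega_i\|\tau_i).
\label{eq:main}
\end{equation}
\end{proposition}

\begin{IEEEproof}
Let $P_{i,1},\dots,P_{i,m_i}$ be the spectral projectors of $\tau_i$. The pinched state $\hat\omega_i:=\sum_jP_{i,j}\omega_iP_{i,j}$ commutes with $\tau_i$. Put
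\begin{equation}
\eta_i:=\hat\omega_i^{\alpha}\tau_i^{1-\alpha}\ge0,\qquad Q_i:=Q_\alpha(\omega_i\|\tau_i).
\end{equation}
In a common eigenbasis of $\hat\omega_i$ and $\tau_i$, the states $\hat\omega_i$ and $\omega_i$ have the same diagonal, so \eqref{eq:diag} says that $\tr\eta_i\le Q_i$. The operators
\begin{equation}
S_i:=\tr_{B_i}\big[\,|\tau_i^\Gamma|+\eta_i/Q_i\,\big]
\label{eq:S}
\end{equation}
thus have trace at most $2$. They are positive definite, since $S_i\ge\tr_{B_i}\tau_i^\Gamma=\tr_{B_i}\tau_i$. Take $K$ from Lemma~\ref{lem:filter} and set $\Theta:=K^\dagger\Lambda K\ge0$. We claim that
\begin{align}
\tr[\Theta\omega]&=\bra\phi K^\dagger WK\ket\phi\ge\lambda\,|\bra\psi K\ket\phi|^2\ge2^{-n}\lambda,
\label{eq:a}\\
\tr[\Theta\tau]&=\tr[\Lambda^\Gamma K\tau^\Gamma K^\dagger]\le\tfrac1M\tr[K|\tau^\Gamma|K^\dagger]\le\tfrac1M,
\label{eq:b}\\
\tr[\Theta\eta]&\le\tr[K\eta K^\dagger]\le\textstyle\prod_iQ_i .
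\label{eq:c}
\end{align}
The two equalities hold because $K$ acts only on the reference systems, and so commutes with the channels and with the partial transpose. The inequalities in \eqref{eq:a} are \eqref{eq:eigen} and \eqref{eq:filter}. The first inequality in \eqref{eq:b} is $\|\Lambda^\Gamma\|_\infty\le1/M$, applied to the positive and negative parts of $\tau^\Gamma$, and the first in \eqref{eq:c} is $\Lambda\le I$. The remaining two follow from $\tr[KSK^\dagger]=1$, because \eqref{eq:S} gives $\tr_B|\tau^\Gamma|\le S$ and $\tr_B\eta\le(\prod_iQ_i)\,S$.

The operators $\eta$ and $\tau$ commute, and $\hat\omega=\eta^{1/\alpha}\tau^{1-1/\alpha}$. H\"older's inequality in a common eigenbasis, with the weights $\bra x\Theta\ket x\ge0$, gives
\begin{equation}
(\tr[\Theta\hat\omega])^\alpha\le\tr[\Theta\eta]\,(\tr[\Theta\tau])^{\alpha-1}.
\end{equation}
By \eqref{eq:pinch} we also have $\omega\le(\prod_im_i)\,\hat\omega$. Inserting \eqref{eq:a}--\eqref{eq:c}, we obtain
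\begin{equation}
\lambda^\alpha\le\Big(\prod_i2m_i\Big)^{\alpha}M^{1-\alpha}\prod_iQ_i .
\label{eq:lossy}
\end{equation}

To remove the prefactor, apply \eqref{eq:lossy} to the $n$ channels $\cN_i^{\otimes k}$, the $M^k$-test $\Lambda^{\otimes k}$, and the eigenvector $\ket\psi^{\otimes k}$, with the purifications $\phi_i^{\otimes k}$ and the operators $\tau_i^{\otimes k}$. This raises $\lambda$, $M$, and each $Q_i$ to the $k$th power, whereas $\tau_i^{\otimes k}$ has at most $(k+1)^{m_i}$ distinct eigenvalues. Taking $k$th roots and letting $k\to\infty$ with $n$ fixed proves \eqref{eq:main}.
\end{IEEEproof}

\section{The Fidelity Decays Exponentially Above the Rains Information}
\label{sec:main}

We can now prove the main theorem of \cite{TWW17}.

\begin{theorem}
\label{thm:main}
Let $\cN$ be a finite-dimensional channel and let $r>\inf_{\ell\in\mathbb N}\frac1\ell R(\cN^{\otimes\ell})$. There is a $\theta>0$ such that, for every $n$, every CPPP assisted code $\cC$ for $\cN^{\otimes n}$ satisfies
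\begin{equation}
F(\cC,\cN^{\otimes n})\le2^{-\theta(\log|\cC|-nr)} .
\label{eq:thm}
\end{equation}
In particular, $Q^\dagger_{\rm pp}(\cN)\le\inf_{\ell\in\mathbb N}\frac1\ell R(\cN^{\otimes\ell})$.
\end{theorem}

\begin{IEEEproof}
Suppose first that $r>R(\cN)$. For each unit vector $\ket\varphi$ on $A'A$, where $A'\cong A$, there is a positive definite $\tau\in\RainsSet$ with $D(\cN(\varphi)\|\tau)<r$. Hence
\begin{equation}
D_\alpha(\cN(\varphi)\|\tau)<r
\label{eq:cover}
\end{equation}
for some $\alpha>1$. By continuity, the same $\tau$ and $\alpha$ work in a neighborhood of $\ket\varphi$. Cover the unit sphere by finitely many such neighborhoods, and fix the smallest of their values of $\alpha$. Since $D_\alpha$ is monotone in $\alpha$, every $\ket\varphi$ now has a $\tau$ that satisfies \eqref{eq:cover} for this one $\alpha$.

Given a code $\cC$, take the test of Lemma~\ref{lem:test} and apply Proposition~\ref{prop:main} to the largest eigenvalue, with $R_i\cong A$. Choosing each $\tau_i$ as in \eqref{eq:cover} yields
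\begin{equation}
F(\cC,\cN^{\otimes n})^\alpha\le|\cC|^{1-\alpha}\,2^{(\alpha-1)nr},
\end{equation}
which is \eqref{eq:thm} with $\theta=(\alpha-1)/\alpha$.

In general, choose $\ell$ with $\ell r>R(\cN^{\otimes\ell})$. Then $\ell$ independent copies of $\cC$ form a code for $(\cN^{\otimes\ell})^{\otimes n}$ of size $|\cC|^\ell$ and fidelity $F(\cC,\cN^{\otimes n})^\ell$. Apply the first case to $\cN^{\otimes\ell}$ and $\ell r$, and take $\ell$th roots.

Finally, by \eqref{eq:thm} the fidelity decays exponentially along every sequence of codes with $\liminf_n\frac1n\log|\cC_n|>r$. So every $r$ as in the statement is a strong converse rate.
\end{IEEEproof}

Tomamichel, Wilde, and Winter also bound the decay exponent in terms of the sandwiched R\'enyi divergence \cite{MDSFT13,WWY14}. This divergence is $\widetilde D_\alpha:=\frac1{\alpha-1}\log\widetilde Q_\alpha$, where
\begin{equation}
\widetilde Q_\alpha(\omega\|\tau):=\tr\big[(\tau^{-\gamma}\omega\tau^{-\gamma})^\alpha\big],\qquad\gamma=\tfrac{\alpha-1}{2\alpha},
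\end{equation}
with the same support convention as for $D$. Let $\widetilde R_\alpha(\cN)$ be \eqref{eq:rains} with $\widetilde D_\alpha$ in place of $D$. Theorem~\ref{thm:main} does not need this quantity, but its proof gives the following bound as well.

\begin{corollary}
\label{cor:exponent}
For every $\alpha>1$ and every $n$, every CPPP assisted code $\cC$ for $\cN^{\otimes n}$ satisfies
\begin{equation}
F(\cC,\cN^{\otimes n})\le2^{-\frac{\alpha-1}{\alpha}\left(\log|\cC|-n\widetilde R_\alpha(\cN)\right)} .
\label{eq:exponent}
\end{equation}
\end{corollary}

\begin{IEEEproof}
The proof of Proposition~\ref{prop:main} uses only two properties of $Q_\alpha$, namely multiplicativity and \eqref{eq:diag}. The first clearly holds for $\widetilde Q_\alpha$. So does the second, by Jensen's inequality and the identity
\begin{equation}
\bra x\omega\ket x^\alpha q_x^{1-\alpha}=\bra x\tau^{-\gamma}\omega\tau^{-\gamma}\ket x^\alpha .
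\end{equation}
Thus \eqref{eq:main} holds with $\widetilde Q_\alpha$. Combine it with Lemma~\ref{lem:test} and take the infimum over each $\tau_i>0$. The approximation by $\tau_\delta$ from Section~\ref{sec:prelim} shows that this is also the infimum over all of $\RainsSet$, so each $i$ contributes at most $\widetilde R_\alpha(\cN)$.
\end{IEEEproof}

The corresponding bound in \cite{TWW17} has an extra factor $n^{|A|^2}$, where $|A|$ is the input dimension. That factor could also be removed from their bound afterwards, by applying it to many copies of the code.

\section{Conclusion}

The strong converse bound \eqref{eq:tww} follows from an eigenvector, one local filter, and scalar inequalities. Permutation symmetry plays no role, and Proposition~\ref{prop:main} holds equally for $n$ different channels. It also identifies the single-letter inputs that control the fidelity: they are purifications of the marginals of the best input for the given decoder.

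The argument leaves two questions. It relies on all channel inputs being part of one eigenvector, so it does not treat codes with classical communication between channel uses. Is there an equally short filter argument for those codes? It also passes through many copies of a code, so it does not show that the Rains information itself is subadditive. Can a version of Lemma~\ref{lem:filter} decide whether $R(\cN_1\otimes\cN_2)\le R(\cN_1)+R(\cN_2)$?

\end{document}
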